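\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\T}{\mathbb T}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\ub}{\bm{u}}
\newcommand{\Ub}{\bm{U}}
\newcommand{\eb}{\bm{e}}
\newcommand{\sv}{\bm{s}}
\newcommand{\yb}{\bm{y}}
\newcommand{\xb}{\bm{x}}
\newcommand{\ii}{{\rm i}}
\newcommand{\re}{\operatorname{Re}}

\title{Dependence bounds for the pairwise-cosine extension\\ of the trivariate wrapped Cauchy copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how much dependence can be expressed by the $d$-variate extension that Kato, Ley, Loizidou and Mardia suggest for their trivariate wrapped Cauchy copula. Its density is the reciprocal of a constant plus a sum of pairwise cosines. Under the condition stated with that proposal, namely that the constant is at least the sum of the amplitudes, the Johnson--Wehrly correlations of all pairs add up to at most $3$ in every dimension. This bound is sharp and is already approached with three variables. For bounded densities proportional to $|\sum_j\phi_je^{\ii u_j}|^{-2}$, the sharp bound is $6$. If only positivity is required, every average correlation $r\in(0,1)$ can be reached. However, for fixed $r$ and $d\to\infty$, the least possible height of the density is then $\exp\exp\{d\Lambda(\sqrt r)+O(\log d)\}$, with an explicit rate $\Lambda(\sqrt r)\ge r$. A finite mixture that reaches $r$ needs either a doubly exponential height or doubly exponentially many components.
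\end{abstract}

\section{Introduction}\label{sec:intro}

Joint models for several angles are needed above all in structural biology, where the torsion angles of two neighbouring amino acids can fill a torus of dimension fourteen \cite{CLC26}. Such models are conveniently built from copulas on the torus, also called circulas \cite{JPK15}, which are distributions with circular uniform marginals. For two angles a very tractable choice is the wrapped Cauchy copula \cite{K09,KP15}. For three angles, Kato, Ley, Loizidou and Mardia \cite{KLLM} introduced the trivariate wrapped Cauchy copula (TWCC). It has an explicit normalizing constant and wrapped Cauchy conditionals, and it allows dependence of any strength.

Much less is known about its extension to more angles. Section S8 of \cite{KLLM} proposes a $d$-variate density with one cosine term for each pair, shows that it is a copula and that certain moments vanish, and leaves further study to future work. With a parameter for every pair, this model looks more flexible than the one-factor circulas of \cite{JPK15,CLC26}.

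We show that it nevertheless carries very little dependence. Correlation is meant throughout in the sense of Johnson and Wehrly \cite{JW77}.
\begin{itemize}
\item[(i)] Under the parameter condition stated in \cite{KLLM}, the correlations of all $\binom d2$ pairs add up to at most $3$ (Theorem~\ref{thm:three}).
\item[(ii)] For the direct extension of the complex form of the TWCC, they add up to at most $6$ (Theorem~\ref{thm:six}).
\item[(iii)] For arbitrary parameters giving a positive density, and for large $d$, a fixed positive average correlation forces the relative entropy to be exponential in $d$, and so the height of the density to be doubly exponential (Theorem~\ref{thm:rate}).
\end{itemize}
The constants $3$ and $6$ are best possible, and in (iii) a construction matches the exponential rate of the lower bound.

Section~\ref{sec:model} defines the model and reviews related work. Section~\ref{sec:sharp} proves (i) and (ii), and finds the exact range of a common positive correlation. Section~\ref{sec:general} proves (iii), together with a version for mixtures. We close with a discussion in Section~\ref{sec:discussion}.

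\section{The multivariate model and related work}\label{sec:model}

Let $\T=\mathbb R/2\pi\mathbb Z$ and $z_j=e^{\ii u_j}$. All densities are taken with respect to the uniform probability measure $\lambda$ on the relevant power of $\T$. We write $\W_d$ for the family of densities
\begin{equation}\label{eq:model}
t(\ub)\propto\frac1{Q(\ub)},\qquad
Q(\ub)=c+2\sum_{1\le i<j\le d}\rho_{ij}\cos(u_i-u_j-\mu_{ij}),
\end{equation}
where the parameters are real and $Q>0$ on $\T^d$. We put $\rho_{ji}=\rho_{ij}$ and $\mu_{ji}=-\mu_{ij}$. The proposal of \cite[Section S8]{KLLM} is the case $\mu_{ij}=0$; the location parameters are those suggested in their Section 3. The proposal is accompanied by the condition
\begin{equation}\label{eq:dominant}
c\ge 2\sum_{i<j}|\rho_{ij}|.
\end{equation}
A second route to $d$ variables starts from the complex form of the TWCC \cite[Section 4]{KLLM}, which for $d=3$ and real $\phi_j$ is
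\begin{equation}\label{eq:rankone}
Q(\ub)=|\phi_1z_1+\dots+\phi_dz_d|^2,\qquad |\phi_d|>\sum_{j<d}|\phi_j|.
\end{equation}
Up to relabelling, the inequality says exactly that this $Q$ has no zero. Note that \eqref{eq:dominant} is not necessary for positivity: the TWCC with $\bm\phi=(1,1,3)'$ has $c=11$ and $2\sum|\rho_{ij}|=14$. We therefore treat \eqref{eq:dominant}, \eqref{eq:rankone} and the whole of $\W_d$ in turn.

For a random vector $\Ub$ with density $t$, define
\[
\varphi_{ij}=E\,e^{\ii(U_i-U_j)},\qquad
\D(t)=\sum_{i<j}|\varphi_{ij}|,\qquad
\bar\varphi(t)=\D(t)\Big/\binom d2 .
\]
Members of $\W_d$, and their mixtures, are invariant under a common rotation of all angles. Hence their univariate marginals are uniform, and both canonical correlations between $(\cos U_i,\sin U_i)'$ and $(\cos U_j,\sin U_j)'$ equal $|\varphi_{ij}|$. Thus $|\varphi_{ij}|$ is the Johnson--Wehrly coefficient.

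The closest earlier results come from spectral estimation, where reciprocals of trigonometric polynomials are the maximum entropy spectra. On tori of dimension at most two, such a density matches every interior vector of moments, while in higher dimensions a singular measure may have to be added. See Lang and McClellan \cite{LM82} and Ringh, Karlsson and Lindquist \cite[Theorem 2.1 and Corollary 2.3]{RKL16}. Since \eqref{eq:model} depends on $d-1$ differences, this theory distinguishes $d\le3$ from $d\ge4$. Similarly, it is known that strong correlations in Gaussian lattice autoregressions require parameters very near the boundary \cite{BK95}. We know of no earlier bound on $\D$ that is uniform in the dimension, nor of an estimate of the height that a given correlation requires as $d$ grows.

As a benchmark we use the von Mises circula $I_0(\kappa|\sum_jz_j|)/I_0(\kappa)^d$ of \cite{JPK15,CLC26}, where $I_0$ is the modified Bessel function. It is the law of $d$ independent von Mises angles after a common uniform rotation. Put
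\begin{equation}\label{eq:rate}
H(t)=\int t\log t\,d\lambda,\qquad
\Lambda(x)=\max_{\kappa>0}\{\kappa x-\log I_0(\kappa)\},\quad 0<x<1.
\end{equation}
We have $0\le H(t)\le\log\max t$, and $\Lambda(x)\ge x^2$ because $I_0(\kappa)\le e^{\kappa^2/4}$. At the maximizing $\kappa$, the von Mises law has mean cosine $x$ and relative entropy $\Lambda(x)$. Taking $x=\sqrt r$ and using the convexity of $H$, we see that the benchmark attains $\varphi_{ij}=r$ for all pairs with $H\le d\Lambda(\sqrt r)$.

\section{Sharp bounds on the total correlation}\label{sec:sharp}

\subsection{Two lemmas}

The first lemma is the classical random walk expansion of a lattice Green function \cite{Spitzer}. Let $\eb_1,\dots,\eb_d$ be the unit vectors.

\begin{lem}\label{lem:walk}
Suppose that $\zeta=2\sum_{i<j}|\rho_{ij}|/c$ lies in $(0,1)$. Let $\varphi^+_{ij}$ be the moments of the density proportional to $\{c-2\sum_{i<j}|\rho_{ij}|\cos(u_i-u_j)\}^{-1}$. Consider the random walk from $\bm 0$ which takes the step $\eb_k-\eb_l$ with probability $|\rho_{kl}|/(c\zeta)$, and let $T_{ij}\le\infty$ be its hitting time of $\eb_j-\eb_i$. Then
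\[
|\varphi_{ij}|\le\varphi_{ij}^+=E\,\zeta^{T_{ij}},\qquad i\ne j.
\]
\end{lem}

\begin{proof}
Write $Q=c\{1-\sum_{\xb}a(\xb)e^{\ii\xb'\ub}\}$, where $a(\eb_k-\eb_l)=-\rho_{kl}e^{-\ii\mu_{kl}}/c$, so that $\sum|a(\xb)|=\zeta$. Give a lattice path the product of the values of $a$ on its steps as its weight. By the absolutely convergent geometric series, $G(\xb)=c\int e^{-\ii\xb'\ub}Q^{-1}d\lambda$ is the total weight of the paths from $\bm0$ to $\xb$. Cut each such path at its first visit to $\xb$. This shows that $G(\xb)/G(\bm0)$ is the total weight of the paths which reach $\xb$ only at their last step. For $\xb=\eb_j-\eb_i$ this ratio is $\varphi_{ij}$. Replacing $a$ by $|a|$ bounds its modulus and gives both expressions on the right.
\end{proof}

The second lemma integrates by parts along generators of the M\"obius group, whose link with wrapped Cauchy laws is described in \cite{MCC96}. Integration by parts is used to bound spin correlations in \cite{AS80}, under the name of local Ward identities. We write $D_{kl}=1-\cos(u_k-u_l)$.

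\begin{lem}\label{lem:ward}
Let $Q=\eta+\sum_{k<l}w_{kl}D_{kl}$ with $\eta>0$ and $w_{kl}\ge0$, and let $\Ub$ have density proportional to $Q^{-\nu}$, where $\nu>0$. Then
\[
\sum_{j:\,j\ne i}E\cos(U_i-U_j)\le2\nu\quad\text{for each }i,
\qquad
\sum_{i<j}E\cos(U_i-U_j)\le\nu(2\nu+1).
\]
\end{lem}

\begin{proof}
The vector field $V_i=\sum_{k\ne i}\sin(u_k-u_i)\,\partial/\partial u_k$ has divergence $Y_i=\sum_{k\ne i}\cos(u_k-u_i)$. The identity $\sin(a-b)(\sin a-\sin b)=\{1-\cos(a-b)\}(\cos a+\cos b)$ gives
\begin{equation}\label{eq:mobius}
V_iD_{kl}=D_{kl}\re\{\bar z_i(z_k+z_l)\},
\end{equation}
also when $i\in\{k,l\}$. With $p_{kl}=w_{kl}D_{kl}/Q$, it follows that
\begin{equation}\label{eq:L}
L_i:=\frac{V_iQ}{Q}=\sum_{k<l}p_{kl}\re\{\bar z_i(z_k+z_l)\}.
\end{equation}
Put $p=\sum_{k<l}p_{kl}\in[0,1]$ and $q=\sum_{k<l}p_{kl}D_{kl}\in[0,2p]$. For smooth $g$, the divergence of $gQ^{-\nu}V_i$ integrates to zero, that is,
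\begin{equation}\label{eq:parts}
E(gY_i)=E(\nu gL_i-V_ig).
\end{equation}
Taking $g=1$ gives $EY_i=\nu EL_i\le2\nu$, which is the first claim. Summing this identity over $i$ yields
\begin{equation}\label{eq:first}
2\sum_{i<j}E\cos(U_i-U_j)=\nu E\sum_{k<l}p_{kl}(2+Y_k+Y_l).
\end{equation}

Next take $g=p_{kl}$ and $i\in\{k,l\}$. By \eqref{eq:mobius}, $V_ip_{kl}=p_{kl}(2-D_{kl}-L_i)$, so \eqref{eq:parts} becomes
\begin{equation}\label{eq:second}
E(p_{kl}Y_i)=E\bigl[p_{kl}\{(\nu+1)L_i-2+D_{kl}\}\bigr].
\end{equation}
By \eqref{eq:L}, the Cauchy--Schwarz inequality and $|z_k+z_l|^2=4-2D_{kl}$,
\[
\sum_{k<l}p_{kl}(L_k+L_l)=\Bigl|\sum_{k<l}p_{kl}(z_k+z_l)\Bigr|^2\le p(4p-2q).
\]
Substituting \eqref{eq:second} into \eqref{eq:first} therefore gives
\[
\sum_{i<j}E\cos(U_i-U_j)\le\nu E\bigl[(\nu+1)p(2p-q)-p+q\bigr].
\]
The expression in square brackets is affine in $q$. It equals $2(\nu+1)p^2-p\le2\nu+1$ at $q=0$, and $p\le1$ at $q=2p$. The second claim follows.
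\end{proof}

\subsection{The bounds}

\begin{thm}\label{thm:three}
If $t\in\W_d$ satisfies \eqref{eq:dominant}, then
\[
\D(t)\le3\qquad\text{and}\qquad\sum_{j:\,j\ne i}|\varphi_{ij}|\le2\quad\text{for each }i.
\]
For every $d\ge3$ both constants are best possible.
\end{thm}

\begin{proof}
By continuity in $c$ we may assume that \eqref{eq:dominant} is strict, and we may assume that some $\rho_{ij}\neq0$. The bounds then follow from Lemma~\ref{lem:walk}, and from Lemma~\ref{lem:ward} with $\nu=1$, $w_{kl}=2|\rho_{kl}|$ and $\eta=c(1-\zeta)$.

For sharpness take $Q=\eta+D_{12}+D_{13}+D_{23}$. As $\eta\downarrow0$ we have $\int Q^{-1}d\lambda\to\infty$, because $(x^2+y^2)^{-1}$ is not integrable near the origin of the plane. Hence $EQ(\Ub)=(\int Q^{-1}d\lambda)^{-1}\to0$, and $\varphi_{12},\varphi_{13},\varphi_{23}\to1$.
\end{proof}

Under \eqref{eq:dominant}, the average correlation is thus at most $1/7$ for seven angles and at most $3/91$ for fourteen. Letting $\zeta\uparrow1$ in Lemma~\ref{lem:walk} gives a probabilistic form of the theorem: a symmetric random walk from $\bm0$ with steps among the vectors $\eb_i-\eb_j$, $i\ne j$, visits on average at most six of these $d(d-1)$ points.

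\begin{thm}\label{thm:six}
If $t\in\W_d$ is given by \eqref{eq:rankone} with complex $\phi_j$, then $\D(t)\le6$. For every $d\ge4$ the constant is best possible.
\end{thm}

\begin{proof}
Rotating single coordinates does not change $\D$. So we may assume that $Q=|z_d-\xi|^2$, where $\xi=\sum_{j<d}a_jz_j$, $a_j\ge0$ and $\sum a_j<1$. As in \cite[Theorem 3(iii)]{KLLM}, the conditional law of $e^{\ii U_d}$ given the other angles is wrapped Cauchy, with density $(1-|\xi|^2)/|z_d-\xi|^2$ and mean $\xi$. Hence the density of $(U_1,\dots,U_{d-1})'$ is proportional to the reciprocal of
\[
1-|\xi|^2=1-\Bigl(\sum_ja_j\Bigr)^2+2\sum_{j<k<d}a_ja_kD_{jk},
\]
which satisfies \eqref{eq:dominant}. Moreover, $\varphi_{dk}=\sum_{j<d}a_j\varphi_{jk}$ for $k<d$, where $\varphi_{kk}=1$. The two bounds of Theorem~\ref{thm:three} give
\[
\D(t)\le3+\sum_{j<d}a_j\sum_{k<d}|\varphi_{jk}|\le3+3.
\]
Now let $a_1=a_2=a_3\uparrow1/3$, with all other $a_j=0$. By the preceding proof $\varphi_{jk}\to1$ for $j,k\le3$. Then also $\varphi_{dk}\to1$ for $k\le3$.
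\end{proof}

\subsection{A common correlation}

When all pairs have the same moment, no assumption on the parameters is needed. Let $r_d$ be the return probability of the random walk whose steps are uniform on $\{\eb_i-\eb_j:i\ne j\}$.

\begin{cor}\label{cor:equal}
Let $r>0$. There is a $t\in\W_d$ with $\varphi_{ij}=r$ for all $i\ne j$ if and only if $r<r_d$. Furthermore, $r_d\le6/\{d(d-1)\}$.
\end{cor}

\begin{proof}
We first recall why the moments determine the density (cf.\ \cite[Corollary 2.2]{RKL16}). If the members $1/Q_1$ and $1/Q_2$ of $\W_d$ have the same $\varphi_{ij}$, they give the same expectation to $Q_1-Q_2$. Thus $\int(Q_1-Q_2)^2/(Q_1Q_2)\,d\lambda=0$ and $Q_1=Q_2$.

If all $\varphi_{ij}$ equal $r$, then $Q$ is therefore invariant under permutations. So $Q=c+2\rho h$ with $h=\sum_{i<j}\cos(u_i-u_j)$ and real $\rho$. If $\rho\ge0$, then $h/Q\le h/c$, which integrates to zero and contradicts $r>0$. Hence $\rho<0$, and positivity of $Q$ is then equivalent to $\zeta<1$. By Lemma~\ref{lem:walk}, the attainable values are $E\zeta^{T_{12}}$ for $0<\zeta<1$, and these fill the interval $(0,P(T_{12}<\infty))$. Conditioning on the first step and using symmetry shows that $r_d=P(T_{12}<\infty)$. The last claim follows from Theorem~\ref{thm:three}.
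\end{proof}

For $d=3$ the walk is planar, and $r_3=1$. For $d=4$ it is the simple walk on the face-centred cubic lattice, for which $r_4=0.2563\ldots$ \cite{Watson,Montroll}. A fourth variable thus removes about three quarters of the range of positive common correlations.

\section{Arbitrary parameters}\label{sec:general}

From now on we assume only that $Q>0$. The letter $C$ denotes absolute constants which may change from line to line. The main step is Theorem~\ref{thm:mass}. It says that, apart from five coordinates and a power of $d$, a density of height $M$ in $\W_d$ can inflate the probability of an event only by a factor of order $1+\log M$.

\subsection{Bivariate sections}

Scale $Q$ so that $t=1/Q$, and write $t_F$ for the marginal density of $(U_k)_{k\in F}$. We measure the influence of the $i$th coordinate at a point $\ub$ by
\[
b_i=b_i(\ub)=\max_{s}Q(\ub+s\eb_i)^{1/2}.
\]
The next lemma is the dual form of the known fact that extreme $3\times3$ complex correlation matrices have rank one \cite{LT94}. We include its short proof.

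\begin{lem}\label{lem:section}
Fix $i\ne j$. There are vectors $v_0,v_i,v_j\in\mathbb C^3$, which are measurable functions of $(u_k)_{k\ne i,j}$, such that
\[
Q=\|X\|^2,\qquad X=v_0+z_iv_i+z_jv_j .
\]
\end{lem}

\begin{proof}
With the other coordinates fixed, $Q=w^*Bw$, where $w=(1,z_i,z_j)'$ and $B$ is Hermitian. Rotate $z_i$ and $z_j$ so that the minimum $m>0$ is attained at $w=\bm1$. The gradient vanishes there, so $B\bm1$ is real. Then $B_0=B-\operatorname{diag}(B\bm1)$ is Hermitian, $B_0\bm1=0$, and $w^*B_0w=w^*Bw-m\ge0$ for every $w$ with entries of modulus one.

This inequality is preserved by the maps $w\mapsto aw+b\bm1$ with $a,b\in\mathbb C$. It therefore holds whenever the three entries lie on a circle, and by continuity for all $w$. So $B_0$ is positive semidefinite, and we take the columns of $(B_0+mI/3)^{1/2}$ and undo the rotation. Using the lexicographically first minimizer in $[0,2\pi]^2$ makes the choice measurable.
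\end{proof}

Comparing Fourier coefficients shows that $\re\langle z_iv_i,z_jv_j\rangle=\rho_{ij}\cos(u_i-u_j-\mu_{ij})$. The mean of $Q$ over $u_i$ is at least $\|v_i\|^2$, and changing $u_i$ moves $X$ by at most $2\|v_i\|$. Hence
\begin{equation}\label{eq:norms}
\|v_i\|\le b_i\le Q^{1/2}+2\|v_i\|,\qquad |\rho_{ij}|\le\|v_i\|\|v_j\|\le b_ib_j .
\end{equation}
In particular, $\|v_i\|\ge b_i/4$ whenever $b_i\ge2Q^{1/2}$. The same holds with $j$ in place of $i$. The area element of the surface $(u_i,u_j)\mapsto X\in\mathbb R^6$ is
\begin{equation}\label{eq:delta}
\Delta_{ij}=\bigl\{\|v_i\|^2\|v_j\|^2-\rho_{ij}^2\cos^2(u_i-u_j-\mu_{ij})\bigr\}^{1/2}
\ge|\rho_{ij}\sin(u_i-u_j-\mu_{ij})|.
\end{equation}

\begin{lem}\label{lem:area}
For $M\ge1$ and all values of the other coordinates,
\[
\int_{\{1/M\le Q\le1\}}\frac{\Delta_{ij}}{Q}\,d\lambda(u_i,u_j)\le5(1+\log M).
\]
\end{lem}

\begin{proof}
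By the Cauchy--Binet formula, $\Delta_{ij}$ is at most the sum of the absolute Jacobians of the $15$ projections of $X$ onto coordinate planes. Each projection maps $\{Q\le y\}$ into a disc of area $\pi y$. A point of this disc has at most four preimages with nonzero Jacobian. Indeed, these are nondegenerate solutions of two linear and two quadratic equations in $(\cos u_i,\sin u_i,\cos u_j,\sin u_j)$, and B\'ezout's theorem applies. The change of variables formula gives
\[
a(y):=\int_{\{Q\le y\}}\Delta_{ij}\,d\lambda(u_i,u_j)\le\frac{60\pi y}{4\pi^2}\le5y .
\]
The integral in the lemma is at most $a(1)+\int_{1/M}^1a(y)y^{-2}dy$.
\end{proof}

\begin{lem}\label{lem:marginal}
Let $\ub\in\T^d$, $\beta\ge2Q(\ub)^{1/2}$ and $F\subset\{1,\dots,d\}$. The following hold at $\ub$.
\begin{enumerate}
\item[(i)] If $b_k\le\beta$ for all $k\notin F$, then $1\le4d^2\beta^2\,t_F$.
\item[(ii)] Let $i,j\notin F$ be distinct. If $b_i\ge b_j\ge\beta$, and $b_k\le\beta$ for all $k\notin F\cup\{i,j\}$, then
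\[
1\le Cd^2\bigl(\Delta_{ij}+b_i\sqrt{b_j\beta}\,\bigr)\,t_F .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Because $Q$ has only pairwise terms,
\begin{equation}\label{eq:expand}
Q(\ub+\yb)=Q(\ub)+\sum_k\{Q(\ub+y_k\eb_k)-Q(\ub)\}+\sum_{k<l}\Gamma_{kl}(y_k,y_l),
\end{equation}
where
\[
\Gamma_{kl}(y_k,y_l)=\Gamma_{lk}(y_l,y_k)=2\rho_{kl}\re\bigl\{e^{\ii(u_k-u_l-\mu_{kl})}(e^{\ii y_k}-1)(e^{-\ii y_l}-1)\bigr\}.
\]
If $\yb$ is supported on indices with $b_k\le\beta$, then \eqref{eq:norms} gives
\begin{equation}\label{eq:small}
Q(\ub+\yb)\le\{1+d+4d(d-1)\}\beta^2\le4d^2\beta^2 .
\end{equation}
Averaging $1/Q(\ub+\yb)$ over the $\yb$ supported outside $F$ proves (i).

For (ii), we find a set of displacements $\sv=s_i\eb_i+s_j\eb_j$ that keep $Q$ of order $\beta^2$. Let $X_i=\ii z_iv_i$ and $X_j=\ii z_jv_j$ be the derivatives of $X$ at $\ub$, and put $\gamma=\re\langle X_i,X_j\rangle/\|v_i\|^2$. Since $\|v_i\|\ge b_i/4$,
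\[
|\gamma|\le\frac{4b_j}{b_i},\qquad
\|X_j-\gamma X_i\|=\frac{\Delta_{ij}}{\|v_i\|}\le\frac{4\Delta_{ij}}{b_i}.
\]
Let $\Pi$ be the centrally symmetric parallelogram given by
\[
|s_i+\gamma s_j|\le\frac{\beta}{b_i},\qquad
|s_j|\le\frac{\beta b_i}{4\Delta_{ij}+b_i\sqrt{b_j\beta}} .
\]
Both right-hand sides are at most $1$. Thus $\Pi$ embeds in $\T^2$, and
\begin{equation}\label{eq:pi}
\lambda(\Pi)\ge\frac{\beta^2}{4\pi^2(\Delta_{ij}+b_i\sqrt{b_j\beta})}.
\end{equation}
On $\Pi$ we have
\[
\|s_iX_i+s_jX_j\|\le2\beta,\qquad |s_j|\le\sqrt{\beta/b_j},\qquad |s_i|\le5\sqrt{\beta/b_i}.
\]
So $b_is_i^2+b_js_j^2\le26\beta$. The inequality $|e^{\ii s}-1-\ii s|\le s^2/2$ then gives $Q(\ub\pm\sv)^{1/2}\le\beta/2+2\beta+13\beta\le16\beta$.

Now let $\yb$ be supported outside $F\cup\{i,j\}$. We add \eqref{eq:expand} for the displacements $\sv+\yb$ and $-\sv+\yb$, so that the cross terms of first order in $\sv$ cancel. Precisely, for $m\in\{i,j\}$ and $k\notin F\cup\{i,j\}$,
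\[
|\Gamma_{mk}(s_m,y_k)+\Gamma_{mk}(-s_m,y_k)|\le4\beta b_ms_m^2 .
\]
By positivity of $Q$ and \eqref{eq:small}, for $\sv\in\Pi$,
\begin{align*}
Q(\ub+\sv+\yb)&\le Q(\ub+\sv+\yb)+Q(\ub-\sv+\yb)\\
&\le Q(\ub+\sv)+Q(\ub-\sv)+2Q(\ub+\yb)+104d\beta^2\le Cd^2\beta^2 .
\end{align*}
Therefore $t_F\ge\lambda(\Pi)/(Cd^2\beta^2)$, and \eqref{eq:pi} finishes the proof.
\end{proof}

\subsection{The probability of a rare event}

For a closed set $A\subset\T^d$ and $S\subset\{1,\dots,d\}$, let $A^S$ be the closed set of points that agree with some point of $A$ in all coordinates outside $S$.

\begin{thm}\label{thm:mass}
Let $d\ge5$, and let $\Ub$ have density $t\in\W_d$. For every closed $A\subset\T^d$ and every $M\ge1$,
\[
P\{\Ub\in A,\ t(\Ub)\le M\}\le Cd^7(1+\log M)\max_{|S|=5}\lambda(A^S).
\]
\end{thm}

\begin{proof}
The part of $A$ where $t<1$ contributes at most $\lambda(A)$. Cover the torus by at most $d^5$ sets, according to the indices and order of the five largest $b_i$. After relabelling, it suffices to treat the set $\Omega$ on which $b_1\ge\dots\ge b_5\ge b_k$ for all $k>5$. With $S=\{1,\dots,5\}$, we shall show that
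\begin{equation}\label{eq:goal}
\int_{\Omega\cap A^S\cap\{1\le t\le M\}}t\,d\lambda\le Cd^2(1+\log M)\lambda(A^S).
\end{equation}
For $2\le j\le5$, put $F_j=S\setminus\{1,j\}$. Each $\ub\in\Omega$ falls into one of three cases.

\medskip
\noindent\textit{Case 1: $b_5<2Q^{1/2}$.} Lemma~\ref{lem:marginal}(i), with $\beta=2Q^{1/2}$ and $F=S$, gives $t\le16d^2t_S$. The indicator of $A^S$ depends only on the coordinates outside $S$, so this case contributes at most $16d^2\lambda(A^S)$.

\medskip
\noindent\textit{Case 2: $b_5\ge2Q^{1/2}$, and $\Delta_{1j}\ge b_1\sqrt{b_jb_5}/32$ for some $j\in\{2,\dots,5\}$.} Lemma~\ref{lem:marginal}(ii) for the pair $(1,j)$, with $\beta=b_5$ and $F=F_j$, gives
\begin{equation}\label{eq:case2}
1\le Cd^2\Delta_{1j}\,t_{F_j}.
\end{equation}

\medskip
\noindent\textit{Case 3: $b_5\ge2Q^{1/2}$, and $\Delta_{1j}<b_1\sqrt{b_jb_5}/32$ for all $j\in\{2,\dots,5\}$.} Here all four area elements are small. This confines the angles to thin sets, which will give \eqref{eq:case2} with another integrable weight in place of $t_{F_j}$.

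Put $\alpha_j=|\rho_{1j}|$. By \eqref{eq:norms} and \eqref{eq:delta}, $\alpha_j^2\ge(b_1b_j/16)^2-\Delta_{1j}^2$. Consequently
\begin{equation}\label{eq:alpha}
b_1b_j/32\le\alpha_j\le b_1b_j,\qquad\Delta_{1j}\le\sqrt{\alpha_j\alpha_5},\qquad 2\le j\le5 .
\end{equation}
Apply Lemma~\ref{lem:marginal}(ii) to the pair $(1,3)$, with $\beta=b_4$ and $F=\{2\}$. Since $t_{\{2\}}=1$, we obtain
\begin{equation}\label{eq:normalizer}
1\le Cd^2\sqrt{\alpha_3\alpha_4}.
\end{equation}
Let $\theta_j=u_1-u_j-\mu_{1j}$ and $\sigma_j=\sqrt{\alpha_j}\,|\sin\theta_j|$. By \eqref{eq:delta} and \eqref{eq:alpha},
\begin{equation}\label{eq:sigma}
\sigma_j\le\Delta_{1j}/\sqrt{\alpha_j}\le\sqrt{\alpha_5}.
\end{equation}
For each $j$, let $k<l<m$ be the elements of $F_j$, and define on all of $\T^d$
\[
\tau_n=\sqrt{\alpha_n}\,|\sin(\theta_n-\theta_k)|\quad(n=l,m),\qquad
\omega_j=\Bigl(\frac{\alpha_3\alpha_4}{\alpha_j\tau_l\tau_m}\Bigr)^{1/2}\,
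\mathbf 1\{\tau_l,\tau_m\le7\sqrt{\alpha_5}\}.
\]
The $\alpha_n$ are constants, and $u_1$ cancels in $\theta_n-\theta_k$. So $\omega_j$ is a function of the coordinates in $F_j$ alone. We ignore the null set where $\tau_l\tau_m=0$.

At the given point, choose the $j$ for which $\sigma_j$ is largest. For $n=l,m$ we have $\alpha_n\le32\alpha_k$ by \eqref{eq:alpha}, whence
\[
\tau_n\le\sigma_n+\sqrt{\alpha_n/\alpha_k}\,\sigma_k\le7\sigma_j .
\]
By \eqref{eq:sigma}, the indicator in $\omega_j$ equals one and $\sqrt{\alpha_j\tau_l\tau_m}\le7\Delta_{1j}$. Together with \eqref{eq:normalizer}, this gives
\begin{equation}\label{eq:case3}
1\le Cd^2\Delta_{1j}\,\omega_j .
\end{equation}

It remains to bound the integrals of the four weights. For all $a>0$ we have $\int_{\{|\sin\theta|\le a\}}|\sin\theta|^{-1/2}d\lambda\le C\sqrt a$. Integration over $u_l$ and $u_m$ therefore gives
\[
\int\omega_j\,d\lambda\le C\Bigl(\frac{\alpha_3\alpha_4\alpha_5}{\alpha_j\alpha_l\alpha_m}\Bigr)^{1/2}\le C .
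\]
The last step uses \eqref{eq:alpha} and $b_jb_lb_m\ge b_3b_4b_5$ at any one point belonging to Case 3. If there is no such point, we set $\omega_j=0$.

\medskip
By \eqref{eq:case2} and \eqref{eq:case3}, almost every point in Case 2 or Case 3 satisfies
\[
t=\frac1Q\le Cd^2\sum_{j=2}^5(t_{F_j}+\omega_j)\frac{\Delta_{1j}}Q .
\]
Integrate the $j$th term over $A^S\cap\{1/M\le Q\le1\}$. By Lemma~\ref{lem:area}, integration over $(u_1,u_j)$ gives a factor of at most $5(1+\log M)$. Integration over the coordinates in $F_j$ then gives at most $C$, and the remaining coordinates give $\lambda(A^S)$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{The cost of a given average correlation}

Recall $H$ and $\Lambda$ from \eqref{eq:rate}.

\begin{thm}\label{thm:rate}
For each $r\in(0,1)$ there is a $d_0(r)$ such that the following hold for all $d\ge d_0(r)$.
\begin{enumerate}
\item[(i)] If $t$ is a mixture of $K\ge1$ members of $\W_d$ and $\bar\varphi(t)\ge r$, then
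\[
H(t)+\log K\ge d^{-10}e^{d\Lambda(\sqrt r)} .
\]
\item[(ii)] There is a $t\in\W_d$, with all $\mu_{ij}=0$, such that $\bar\varphi(t)\ge r$ and
\[
\log\max t\le d^{3}e^{d\Lambda(\sqrt r)} .
\]
\end{enumerate}
In particular, for fixed $r$, the infima of $\log H(t)$ and of $\log\log\max t$ over $\{t\in\W_d:\bar\varphi(t)\ge r\}$ are both $d\Lambda(\sqrt r)+O(\log d)$.
\end{thm}

\begin{proof}
Let $x=\sqrt r$, and let $\kappa$ be the maximizer in \eqref{eq:rate}. Constants $C_r$ depend only on $r$, and $d$ is large throughout.

\medskip
\noindent\textit{Proof of (i).} Choose $\varepsilon_{ij}=\bar\varepsilon_{ji}$ of modulus one with $\varepsilon_{ij}\varphi_{ij}=|\varphi_{ij}|$. The function $W=\sum_{i,j}\varepsilon_{ij}z_i\bar z_j$ is real and at most $d^2$, and $EW(\Ub)=d+2\D(t)\ge rd^2$. Hence the set $A=\{W\ge rd^2-d\}$ satisfies $P(\Ub\in A)\ge1/d$. Changing five coordinates alters $W$ by at most $20d$. So if $|S|=5$, then on $A^S$
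\[
W\ge rd^2-21d\ge y^2,\qquad y=xd-21/x .
\]

In the expansion of $W^k$, every monomial has a coefficient of modulus one and has $\lambda$-integral $0$ or $1$. Thus $\int W^kd\lambda\le\int|\sum_jz_j|^{2k}d\lambda$. Consider
\[
g(w)=\sum_{k\ \mathrm{even}}\frac{(\kappa^2w/4)^k}{(k!)^2},
\]
which is nonnegative on $\mathbb R$ and increasing on $[0,\infty)$. The moment comparison gives
\[
\int g(W)\,d\lambda\le\int I_0\Bigl(\kappa\Bigl|\sum_jz_j\Bigr|\Bigr)d\lambda
=\iint e^{\kappa\sum_j\cos(u_j-\theta)}d\lambda(\theta)\,d\lambda(\ub)=I_0(\kappa)^d .
\]
Also $2g(y^2)=I_0(\kappa y)+J_0(\kappa y)\ge I_0(\kappa y)-1$, where $J_0$ is the ordinary Bessel function. By Markov's inequality and $I_0(s)\sim e^s/\sqrt{2\pi s}$,
\begin{equation}\label{eq:tail}
\lambda(A^S)\le C_r\sqrt d\,e^{-d\Lambda(x)} .
\end{equation}

Set $\log M=2d\{H(t)+1\}$. Since $t\log t\ge-1$, we have $P\{t(\Ub)>M\}\le1/(2d)$. Write $t=\sum_{k=1}^K\pi_kt^{(k)}$ with $\pi_k>0$ and $t^{(k)}\in\W_d$. Then $t\le M$ implies $t^{(k)}\le M/\pi_k$, and $\sum_k\pi_k\log(1/\pi_k)\le\log K$. Applying Theorem~\ref{thm:mass} to each component and using \eqref{eq:tail}, we get
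\[
\frac1{2d}\le P\{\Ub\in A,\ t(\Ub)\le M\}\le C_rd^{15/2}(1+\log M+\log K)e^{-d\Lambda(x)} .
\]
Hence $H(t)+\log K+1\ge C_r^{-1}d^{-19/2}e^{d\Lambda(x)}$, which gives (i).

\medskip
\noindent\textit{Proof of (ii).} Put $n=d-1$, $\Sigma=z_1+\dots+z_n$ and $R_0=\{d+rd(d-1)\}^{1/2}$. We first bound $p=\lambda(|\Sigma|\ge R_0+1)$ from below by the usual exponential tilting. Note that $R_0+1\le xn+a$ with $a=2+1/x$. Under the product of $n$ von Mises laws with concentration $\kappa$, the sum $\re\Sigma$ has mean $xn$. By the Berry--Esseen theorem, for a large enough constant $b=b(r)$, it lies in $[xn+a,xn+a+b]$ with probability at least $n^{-1/2}$. On that event the product density is at most $e^{n\Lambda(x)+\kappa(a+b)}$. Therefore
\begin{equation}\label{eq:lower}
p\ge C_r^{-1}d^{-1/2}e^{-d\Lambda(x)} .
\end{equation}

Let $\eta=\exp(-d^2/p)$, and for $R\ge0$ define
\[
Q_R=\eta+|\Sigma-Rz_d|^2,\qquad N(R)=\int Q_R^{-1}d\lambda .
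\]
This has the form \eqref{eq:model} with all $\mu_{ij}=0$. By rotation invariance, $N(|w|)=\int(\eta+|\Sigma-w|^2)^{-1}d\lambda$ for $w\in\mathbb C$. Integrate this identity with respect to area over the annulus $R_0\le|w|\le d$. Whenever $|\Sigma|\ge R_0+1$, the annulus contains the unit disc centred at $\Sigma$. So the integral is at least $p\pi\log(1+1/\eta)\ge\pi d^2$. The annulus has area less than $\pi d^2$, and hence $N(R)\ge1$ for some $R\ge R_0$.

For this $R$, take $t=1/\{N(R)Q_R\}$. Then $\log\max t\le d^2/p\le d^3e^{d\Lambda(x)}$ by \eqref{eq:lower}. Under $t$ we have $E|\Sigma-Rz_d|^2\le EQ_R=1/N(R)\le1$. Since $\Sigma+z_d=(R+1)z_d+(\Sigma-Rz_d)$, the triangle inequality in $L^2$ gives
\[
d+2\D(t)\ge E|\Sigma+z_d|^2\ge R^2\ge d+rd(d-1).
\]
Thus $\bar\varphi(t)\ge r$. The final assertion follows from (i) with $K=1$, from (ii), and from $H(t)\le\log\max t$.
\end{proof}

The least relative entropy at which $\W_d$ reaches average correlation $r$ is thus, up to powers of $d$, the exponential of the amount $d\Lambda(\sqrt r)$ that suffices for the von Mises circula.

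The construction also works for any fixed $d$. For small $\delta>0$, take $R_0=d-1-2\delta$ and discs of radius $\delta$, and let $\eta\downarrow0$. Then $R\ge R_0$ can be chosen with $N(R)\to\infty$, so that $(d+2\D)^{1/2}\ge d-2\delta-o(1)$. Hence $\sup_{\W_d}\bar\varphi=1$, and the assumptions of Theorems~\ref{thm:three} and~\ref{thm:six} cannot be dropped.

\section{Discussion}\label{sec:discussion}

We have shown that the pairwise-cosine extension does not inherit the range of dependence of the trivariate wrapped Cauchy copula. Under condition \eqref{eq:dominant}, any number of variables share no more total correlation than three variables can have, and under \eqref{eq:rankone} no more than four can have. For other parameters and large $d$, a fixed average correlation requires a peak of doubly exponential height. Theorems~\ref{thm:three} and~\ref{thm:six} and Corollary~\ref{cor:equal} apply directly in small dimensions. Theorem~\ref{thm:rate} is asymptotic, and we have not optimized its powers of $d$.

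These results concern the form \eqref{eq:model}. They do not exclude other copulas with wrapped Cauchy pairs, such as the one-factor model of \cite{CLC26}. Lemma~\ref{lem:ward} also indicates what a modification would have to do. For the polynomials $Q$ of that lemma, a density proportional to $Q^{-\nu}$ can have average pairwise mean cosine $r$ only if $\nu(2\nu+1)\ge r\binom d2$. The exponent would therefore have to grow at least linearly with the dimension.

\end{document}
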